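# Individual Preference Stability Characterizes Lines and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is individual preference (IP) stable if no point has a smaller average distance to another cluster than to the rest of its own. Ahmadi et al. (2022) showed that IP-stable $k$-clusterings always exist on the line, and on weighted trees for $k=2$. They conjectured that trees work for every $k$. We disprove this conjecture and settle the existence question for every geodesic metric space and every $k\ge2$. Stable $k$-clusterings exist for all data sets in such a space if and only if it is an interval, or $k=2$ and it is a real tree. Every other geodesic space contains a data set of bounded size on which stability fails by a factor bounded away from one, and both bounds depend only on $k$. We also prove that deciding existence on weighted trees is NP-complete for every fixed $k\ge3$. For fixed $k$, we give a fully polynomial approximation scheme for the smallest achievable violation on trees.

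## 1 Introduction

When the points being clustered are people, it is natural to ask that none of them would rather be in another group. Ahmadi et al. (2022) formalized this requirement as *individual preference (IP) stability*, in which each point judges a cluster by its average distance to the members. The first question they ask is when an IP-stable $k$-clustering exists.

They gave four points in the Euclidean plane with no stable 2-clustering, and they proved existence in two cases: the line for every $k$, and weighted trees for $k=2$. They conjectured that the result for the line extends to all trees. Later work obtained approximate stability in general metrics (Aamand et al., 2023; Mosenzon and Vakilian, 2024). Aamand et al. ask for which other metrics exactly stable clusterings can be found.

**Our Contributions.** We answer the existence question for all *geodesic* spaces, in which any two points are joined by a path whose length is their distance. This class includes convex subsets of normed spaces, complete connected Riemannian manifolds, and finite connected networks with data allowed along the edges.

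**Theorem 1 (Classification).** *For every $k\ge2$ there are constants $n_k\in\mathbb N$ and $t_k>1$ such that the following holds for every geodesic space $X$.*

*(a) If $X$ is an interval, or if $k=2$ and $X$ is a real tree, then every data set in $X$ with at least $k$ points has an IP-stable $k$-clustering.*

*(b) In every other case, $X$ contains a set of at least $k$ and at most $n_k$ distinct points that has no $t_k$-approximately IP-stable $k$-clustering.*

Thus the two known cases are the only ones. In particular, the tree conjecture is false for every $k\ge3$, and we give a counterexample with $k+3$ vertices (Section 3.2). All our negative results allow non-contiguous clusters.

The main difficulty is that an arbitrary geodesic space need not resemble any fixed example. We therefore construct the unstable data set from the topology of a bisector (Section 4).

We also determine the complexity on trees (Section 5). Existence is automatic for $k=2$, and deciding it is NP-complete for every fixed $k\ge3$. For fixed $k$, the smallest achievable violation admits a fully polynomial approximation scheme.

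## 2 Individual Preference Stability

A *data set* $\mathcal D$ is a finite multiset in a metric space $(X,d)$. Two data points at the same location are *twins*. A $k$-clustering partitions $\mathcal D$ into $k$ nonempty clusters, and $C(x)$ is the cluster of $x$. We write
$$f_C(x)=\frac1{|C|}\sum_{y\in C}d(x,y),\qquad \mathrm{own}(x)=f_{C(x)\setminus\{x\}}(x),\qquad \mathrm{all}(x)=f_{\mathcal D\setminus\{x\}}(x),$$
with $\mathrm{own}(x)=0$ if $C(x)$ is a singleton.

**Definition 1 (Ahmadi et al., 2022).** A point $x$ is *$t$-approximately IP-stable*, or *$t$-stable*, if $\mathrm{own}(x)\le t\,f_C(x)$ for every cluster $C\ne C(x)$. A clustering is $t$-stable if all its points are. For $t=1$ we say *stable*.

A *$k$-obstruction* is a data set with at least $k$ points and no stable $k$-clustering. This property is invariant under scaling.

The number $\mathrm{all}(x)$ is a weighted average of $\mathrm{own}(x)$ and the values $f_C(x)$ for $C\neq C(x)$. Hence a stable point satisfies
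$$\mathrm{own}(x)\le\mathrm{all}(x).\tag{1}$$
For $k=2$, stability of $x$ is equivalent to (1). It is also equivalent to $f_C(x)\ge\mathrm{all}(x)$, where $C$ is the other cluster.

A geodesic space is a *real tree* if each side of every geodesic triangle lies in the union of the other two. An *interval* is a space isometric to a convex subset of $\mathbb R$. A *circle* is $\mathbb R/L\mathbb Z$ with the arc-length metric. When a *weighted tree* is given as a data set, its edge lengths are positive and each vertex is one data point.

We will use three elementary facts.

**Lemma 1 (Perturbation).** *For every $k$-obstruction there are $\eta>0$ and $t>1$ such that no data set obtained by changing each distance by at most $\eta$ has a $t$-stable $k$-clustering.*

*Proof.* Each of the finitely many clusterings has a strict violation $\mathrm{own}(x)>f_C(x)$. All these violations persist for small $\eta$ and $t-1$. ∎

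**Lemma 2 (Twins).** *If a stable clustering separates two twins, then both of their clusters consist only of points at that location.*

*Proof.* Let $x\in C$ and $x'\in C'$ be the twins. Then
$$f_C(x)\le\mathrm{own}(x)\le f_{C'}(x)\le\mathrm{own}(x')\le f_C(x),$$
so equality holds throughout. Since $f_C(x)=(1-1/|C|)\,\mathrm{own}(x)$, all the terms are zero. ∎

**Lemma 3 (Outliers).** *Let $\mathcal D$ have $n$ points and diameter $\Delta$, and let $y$ be at distance more than $n\Delta$ from all of them. Then $\mathcal D\cup\{y\}$ has a stable $(k+1)$-clustering if and only if $\mathcal D$ has a stable $k$-clustering.*

*Proof.* A point $x$ sharing a cluster with $y$ has $\mathrm{own}(x)>\Delta$ and is unstable. If $y$ is a singleton, it is stable and no point prefers it. ∎

### 2.1 Related Work and Concepts

**Exact stability.** As de la Haye et al. (2026) point out, existence on the line goes back to Milchtaich and Winter (2002). The tree algorithm of Ahmadi et al. (2022) treats every vertex as a data point. In Section 3.1 we adapt their idea of moving a boundary edge to trees with unoccupied branch points. They also prove NP-hardness for $k=2$ in general metrics.

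**Approximate stability.** Aamand et al. (2023) compute an $O(1)$-stable $k$-clustering in any metric, and they ask whether the smallest violation can be approximated within $1+\varepsilon$. Mosenzon and Vakilian (2024) approximate it within a constant factor and analyze local search.

**Games and metric geometry.** Several of our examples implement matching pennies, the standard game without a pure equilibrium. Splitting loops along shortcuts is a familiar technique in geometric group theory. For spaces without nearly isometric circles, see Hoda (2020). We also use ultralimits (Bridson and Haefliger, 1999, Chapter I.5) and a characterization of real trees due to Frigerio and Sisto (2009).

## 3 Special Metrics

### 3.1 Two Clusters in a Real Tree

**Theorem 2.** *Every data set with at least two points in a real tree has a stable 2-clustering.*

*Proof.* The data span a finite tree. Hang each data point on a pendant edge of length zero and suppress vertices of degree two. The data points are now exactly the leaves.

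A *side* is the set of data points on one side of an edge. Call a side $C$ *content* if all its points are stable in $(C,\mathcal D\setminus C)$. Singletons are content. For a vertex $w$, put
$$G(w)=\max_{y\in\mathcal D}\big(\mathrm{all}(y)-d(y,w)\big).$$
This function is 1-Lipschitz. Suppose that $D'$ is the side beyond an edge leaving $w$, and that
$$f_{D'}(w)\ge G(w).\tag{2}$$
Every $y\notin D'$ then has $f_{D'}(y)=d(y,w)+f_{D'}(w)\ge\mathrm{all}(y)$. So (2) implies that $\mathcal D\setminus D'$ is content.

Let $C$ be a largest content side, and suppose that its complement $D$ is not content. Let $v$ be the endpoint of the separating edge on the side of $D$. It is not a leaf. Let $x$ attain $G(v)$. We find a side $D'\subsetneq D$ satisfying (2), which contradicts the choice of $C$.

If $x\in C$, then $f_D(v)\ge G(v)$ because $x$ is stable. Take $w=v$, and let $D'$ be the branch of $D$ at $v$ with the largest average distance from $v$.

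Now let $x\in D$. Since $D$ is not content, $G(v)>f_C(v)$, which means $f_C(x)<\mathrm{all}(x)$. The set $\mathcal D\setminus\{x\}$ is partitioned into $C$ and the sides hanging off the path from $v$ to $x$. One of the latter, $D'$, therefore has $f_{D'}(x)\ge\mathrm{all}(x)$. At the vertex $w$ where it is attached,
$$f_{D'}(w)\ge\mathrm{all}(x)-d(x,w)=G(v)+d(v,w)\ge G(w).\qquad∎$$

### 3.2 A Counterexample to the Tree Conjecture

**Theorem 3.** *For every $k\ge3$ there is a weighted tree with $k+3$ vertices and three leaves that has no stable $k$-clustering.*

*Proof.* By Lemma 3 we can extend one leg by outliers, so it suffices to treat $k=3$. Take a center $o$ with legs $o\,z$, $o\,u\,p$ and $o\,v\,q$. With $\delta=10^{-4}$, the edge lengths are
$$oz=2,\qquad ou=1-4\delta,\qquad up=2+10\delta,\qquad ov=1+50\delta,\qquad vq=2+49\delta.$$

We first restrict the stable clusterings at $\delta=0$. There the values of $\mathrm{all}$ are $2$ at $o$, $12/5$ at $u$ and $v$, $18/5$ at $z$, and $4$ at $p$ and $q$. A cluster has at most four points, and if it has four then the other two clusters are singletons. We use (1) and the symmetry of the two long legs.

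- If $p$ and $q$ are together, then (1) at these two points forces $u$ and $v$ into their cluster. Then $u$ prefers $\{o\}$.
- If $p$ and $z$ are together without $q$, then (1) at $z$ forces $o$ into their cluster. Next, (1) at $o$ forces in one of $u,v$. The other is a singleton, which $o$ prefers.

So $p,q,z$ lie in different clusters. If $u$ is with $q$, then (1) at $u$ forces in both $o$ and $v$, and $\mathrm{own}(u)=7/3>d(u,p)$. If $u$ is with $z$ but not with $o$, then $\mathrm{own}(u)\ge5/2$, contradicting (1). Six clusterings remain:

1. $z$ is a singleton, and $o$ joins $\{u,p\}$ or $\{v,q\}$.
2. $o$ is with $z$, and each of $u,v$ is either with them or with its own leaf.

Every other clustering violates some inequality at $\delta=0$ by at least $1/12$, because all averages have denominator at most four. Passing to $\delta=10^{-4}$ changes each average by at most $113\delta$, so these clusterings remain unstable.

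Now let $\delta=10^{-4}$. In case 1, $\mathrm{own}(o)\ge2+\delta>d(o,z)$. In case 2 we have
$$f_{\{o,z\}}(u)=2-4\delta\;<\;d(u,p)\;<\;2+\tfrac{38}{3}\delta=f_{\{o,z,v\}}(u),$$
$$f_{\{o,z,u\}}(v)=2+\tfrac{146}{3}\delta\;<\;d(v,q)\;<\;2+50\delta=f_{\{o,z\}}(v).$$
Stability of $u$ requires that exactly one of $u,v$ be with $z$. Stability of $v$ requires both or neither. ∎

### 3.3 The Circle

**Theorem 4.** *A circle contains a $k$-obstruction for every $k\ge2$.*

The case $k\ge3$ is proved in Appendix A.

*Proof for $k=2$.* On a circle of length $1020$, place $x_0,\dots,x_5$ at $0,301,408,583,659,754$. For $i\neq j$, let $M_{ij}=5\big(d(x_i,x_j)-\mathrm{all}(x_i)\big)$. With rows and columns numbered from $0$ to $5$,
$$M=\begin{pmatrix}
\cdot&-268&267&412&32&-443\\
4&\cdot&-966&-91&289&764\\
753&-752&\cdot&-412&-32&443\\
1044&269&-266&\cdot&-761&-286\\
664&649&114&-761&\cdot&-666\\
-1&934&399&-476&-856&\cdot
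\end{pmatrix}.$$
By (1), $x_i$ is stable exactly when row $i$ has a nonpositive sum over the other members of its cluster. Suppose there is a stable 2-clustering, and let $C$ be the index set of the cluster of $x_0$. We exclude indices one at a time.

- If $3\in C$, row 3 forces $4,5\in C$. Row 0 then forces $1\in C$, and row 3 forces $2\in C$. The other cluster would be empty, so $3\notin C$.
- If $4\in C$, row 4 forces $C=\{0,4,5\}$. Then row 3 has sum $3$. So $4\notin C$.
- If $5\in C$, row 5 forces $C=\{0,5\}$. Then row 4 has sum $2$. So $5\notin C$.
- If $2\in C$, row 2 has sum at least $1$. So $2\notin C$.

Finally, row 1 has sum $4$ when $C=\{0,1\}$, and row 5 has sum $1$ when $C=\{0\}$. ∎

## 4 General Geodesic Spaces

The following result is the core of the classification.

**Theorem 5.** *Every geodesic space that is not a real tree contains a 2-obstruction.*

**High-level Idea.** We place multiplicities on a fine finite set so that only one bipartition $(A,B)$ can be stable. Two additional points that are indifferent between $A$ and $B$ play matching pennies if their distance lies strictly between their two average distances to these clusters.

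To find such points, take a loop witnessing that $X$ is not a tree. If $X$ contains a nearly isometric circle, Theorem 4 applies. Otherwise the loop can be filled with tiny cells. A parity argument then gives a long chain of indifferent points, and a packing argument finds the required pair on this chain.

### 4.1 Rigid Weightings

A *weighting* assigns positive rational weights to a finite set $Y\subset X$. For nonempty $S\subseteq Y$, we now let $f_S(x)$ denote the weighted average distance from $x$ to $S$. This function is 1-Lipschitz on $X$. It depends continuously on the weights, uniformly in $x$, since $|d(x,y)-d(x,y')|\le\operatorname{diam}Y$ for $y,y'\in Y$.

A partition $\{A,B\}$ of $Y$ into nonempty sets is *balanced* if $f_A\le f_B$ on $A$ and $f_B\le f_A$ on $B$. A weighting is *rigid* if exactly one partition is balanced and all of its inequalities are strict.

**Lemma 4.** *Let $0<\varepsilon\le1/10$. Suppose that joining points at distance at most $\varepsilon$ makes $Y$ a connected graph, and that $a,b\in Y$ satisfy $d(a,b)=2$. Then $Y$ has a rigid weighting whose balanced partition satisfies $a\in A$, $b\in B$ and*
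$$\sup_X|f_A-d(\cdot,a)|<\varepsilon,\qquad\sup_X|f_B-d(\cdot,b)|<\varepsilon,\qquad\inf_Xf_Y>\tfrac12.\tag{3}$$

*Proof.* We construct such weightings on a growing subset $Z\subseteq Y$. For $Z=\{a,b\}$, equal weights work. All the required properties persist under small changes of the weights.

Suppose $Z\ne Y$. Choose $y\in Y\setminus Z$ and $y'\in Z$ with $d(y,y')\le\varepsilon$. If $f_A(y)=f_B(y)$, the common value is $f_Z(y)>1/2>d(y,y')$. Slightly increasing the weight of $y'$ then lowers exactly one of the two values. We may therefore assume that they differ, say $f_B(y)<f_A(y)$.

Give $y$ a sufficiently small weight, and consider the partitions of $Z\cup\{y\}$.

- A partition that restricts to an unbalanced partition of $Z$ remains unbalanced.
- The partition $\{A,B\cup\{y\}\}$ is strictly balanced and satisfies (3), while $\{A\cup\{y\},B\}$ is unbalanced at $y$.
- The partition $\{Z,\{y\}\}$ is unbalanced at $y'$, since $f_Z(y')>1/2>d(y',y)$.

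This completes the induction. ∎

Fix such a weighting. Call $x\in X$ a *tie* if $f_A(x)=f_B(x)$, and write $g(x)$ for the common value.

**Lemma 5.** *Suppose that $u,v$ are ties, each within distance $1/2$ of $Y$, and that*
$$g(u)<d(u,v)<g(v).\tag{4}$$
*Then $X$ contains a 2-obstruction.*

*Proof.* Let $\mu$ be the weighting and $N$ a large multiple of its denominators. Take $N\mu(y)$ copies of each $y\in Y$, together with $u$ and $v$. Suppose this data set has a stable 2-clustering. By Lemma 2, the copies of each $y$ stay together.

Assume first that all of $Y$ lies in one cluster. If the other cluster is $\{u,v\}$, then $\mathrm{own}(u)=d(u,v)>g(u)=f_Y(u)$, a contradiction. If it is a singleton, take $y\in Y$ within $1/2$ of it. As $N\to\infty$ we have $\mathrm{own}(y)\to f_Y(y)>1/2$, so $y$ is unstable.

The clustering therefore induces a partition of $Y$. For large $N$ this partition must be balanced, so it is $\{A,B\}$. If $u$ and $v$ share a cluster, then $\mathrm{own}(u)>g(u)$, while the other cluster is at average distance $g(u)$ from $u$. If they do not, then $\mathrm{own}(v)=g(v)$, while the other cluster is at average distance less than $g(v)$ from $v$. Both cases contradict stability. ∎

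### 4.2 Filling Loops

An *$\varepsilon$-loop* is a finite cyclic sequence of points in which each step has length at most $\varepsilon$. The *edge* of a step is the unordered pair of its endpoints. We add loops by counting their edges modulo 2.

**Lemma 6.** *There is an absolute constant $N_0$, and for every $P>0$ there is an integer $J(P)$, such that the following holds. Let $X$ be a geodesic space without a 2-obstruction, and let $\varepsilon\le1/N_0$. Every $\varepsilon$-loop in $X$ with at most $P/\varepsilon$ steps is a sum of cells, meaning $\varepsilon$-loops with fewer than $N_0$ steps. Every edge of the loop occurs in a cell, and the vertices of all the cells are covered by $J(P)$ sets of diameter at most $1$.*

The important point is that $J(P)$ does not depend on $\varepsilon$.

*Proof.* Scale the six-point example of Theorem 4 to a circle of length $1$. By Lemma 1, there is $\eta\in(0,1)$ such that changing its distances by at most $3\eta$ leaves a 2-obstruction. Let $N_0=\lceil1/\eta\rceil$.

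Consider an $\varepsilon$-loop with $N\ge N_0$ steps. Two vertices that are $j\le N/2$ steps apart have distance at most $j\varepsilon$. Suppose that all such pairs had distance at least $(j-2\eta N)\varepsilon$. Round the six positions on the circle to the nearest multiples of $1/N$, and select the corresponding vertices of the loop. After division by $N\varepsilon$, their distances are within $2\eta+1/N\le3\eta$ of those in the example. They would form a 2-obstruction.

Hence some pair has distance less than $(j-2\eta N)\varepsilon$. Subdividing a geodesic joins this pair in at most $j-\eta N$ steps of length at most $\varepsilon$. This path splits the loop into a sum of two $\varepsilon$-loops, each with at most $(1-\eta)N$ steps. Repeat until only cells remain.

By summing a geometric series, all descendants of a loop with $N$ steps lie within $N\varepsilon/\eta$ of it. Their union thus has diameter at most $(1+2/\eta)N\varepsilon$. Choose $i$ with $(1+2/\eta)(1-\eta)^iP\le1$. After $i$ rounds there are at most $2^i$ loops. Each is either a cell, of diameter at most $N_0\varepsilon\le1$, or has descendants whose union has diameter at most $1$. Take $J(P)=2^i$. ∎

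### 4.3 Proof of Theorem 5

Suppose that $X$ is not a real tree and contains no 2-obstruction. Some geodesic triangle has a point $o$ on a side $\gamma$ that lies on neither of the other sides. Rescale so that $o$ has distance at least $10$ from those sides. Let $a,b\in\gamma$ be the two points at distance $1$ from $o$.

Let $P$ be the perimeter plus one, and let $J=J(P)$. Choose $\varepsilon>0$ with
$$\sigma:=(N_0+2)\varepsilon\le\frac1{10J}.$$
Subdivide the triangle into an $\varepsilon$-loop $L$ with at most $P/\varepsilon$ steps that has $a$, $b$ and the corners among its vertices. Decompose $L$ by Lemma 6. Let $Y$ consist of the vertices of the cells, together with enough points along geodesics to satisfy the connectivity assumption of Lemma 4. Weight $Y$ by that lemma.

Call an edge of a cell *cut* if it has one endpoint in $A$ and one in $B$. The function $f_A-f_B$ changes sign along a geodesic between these endpoints. So for each cut edge we can choose a tie within $\varepsilon$ of both endpoints.

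*A chain of ties.* By (3), an endpoint $y$ of a cut edge satisfies $|d(y,a)-d(y,b)|<4\varepsilon$. On $\gamma$ the left side equals $2\min\{d(y,o),1\}$. Thus all cut steps of $L$ along $\gamma$ lie within $2\varepsilon$ of $o$. Their number is odd, since $a\in A$ and $b\in B$.

Declare two cut edges adjacent if they occur in a common cell, and consider a connected component $K$ of this adjacency relation. Each cell has an even number of cut steps, and either all or none of them belong to $K$. Since $L$ is the sum of the cells, $L$ has an even number of steps in $K$.

Some component contains an odd number of steps along $\gamma$. It must then also contain a step along another side of the triangle. This gives a sequence of chosen ties $x_0,\dots,x_s$ with
$$d(x_{i-1},x_i)\le\sigma,\qquad d(x_0,o)\le3\varepsilon,\qquad d(x_s,o)\ge10-\varepsilon.$$
By (3), $g(x_0)<2$ and $g(x_s)>8$.

*Packing.* By Lemma 5, no two of these ties satisfy (4). Consider any $v=x_j$ with $g(v)\ge4$. Since $g$ is 1-Lipschitz,
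$$d(x_0,v)\ge g(v)-g(x_0)>g(x_0).$$
The failure of (4) therefore gives $d(x_0,v)\ge g(v)$.

Let $i$ be the least index with $d(x_i,v)<g(v)$. Then $1\le i\le j$, and all of $x_0,\dots,x_i$ have distance at least $g(v)-\sigma\ge3$ from $v$. Applying the failure of (4) to $x_i$ and $v$ gives
$$g(x_i)\ge d(x_i,v)\ge g(v)-\sigma.$$

Start with $v=x_s$, replace $v$ by $x_i$, and repeat. Since $J\sigma\le1$, the value of $g$ stays above $4$ for $J$ rounds. We obtain $J+1$ ties at pairwise distance at least $3$. But every chosen tie is within $\varepsilon$ of one of $J$ sets of diameter at most $1$. This is a contradiction. ∎

### 4.4 Proof of the Classification

**Lemma 7.** *A geodesic space that is neither an interval nor a circle contains a geodesic $\gamma$ with an interior point that is a limit of points outside $\gamma$.*

*Proof.* Suppose instead that every interior point of every geodesic has a neighborhood contained in that geodesic. If $X$ is a real tree, it then has no branch point and is an interval.

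Otherwise, take a triangle with a point $o$ on one side and off the other two. Take the maximal open subarc of that side around $o$ that avoids the other sides, and join its endpoints by an arc in their union. This gives a simple closed curve $S$. By assumption, $S$ contains a neighborhood of $o$ in $X$.

Suppose $z\notin S$, and let $w$ be the first point of $S$ on a geodesic from $z$ to $o$. Then $w\ne z,o$, so a neighborhood of $w$ in $X$ lies in this geodesic. An open arc of $S$ around $w$ therefore embeds in the segment from $w$ to $o$, with $w$ mapped to an endpoint. This is impossible.

Hence $X=S$. Since $X$ is geodesic, each distance is the length of the shorter arc, and $X$ is a circle. ∎

*Proof of Theorem 1.* Part (a) follows from Theorem 2 and the theorem for the line: every data set of $n$ points in $\mathbb R$ has a stable $k$-clustering for each $k\le n$ (Milchtaich and Winter, 2002; Ahmadi et al., 2022).

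Suppose that (b) fails for some $k$. Then for every $j$ there is a geodesic space $X_j$ not covered by (a) in which every set of between $k$ and $j$ distinct points has a $(1+1/j)$-stable $k$-clustering.

Choose any scalings and base points, and let $X_\omega$ be the ultralimit along a nonprincipal ultrafilter. It is geodesic, because limits of geodesics are geodesics. The distances in any data set in $X_\omega$ are approximated arbitrarily well by data sets in the rescaled $X_j$, with $j$ arbitrarily large. Their points can be made distinct, since $X_j$ has no isolated points. By Lemma 1, $X_\omega$ contains no $k$-obstruction. We now choose scalings and base points that contradict this.

*The case $k=2$.* Frigerio and Sisto (2009, Theorem 2) prove the following. In a geodesic space that is not a real tree, the supremum over geodesic triangles of
$$\frac{\text{largest distance from a point on one side to the union of the other two}}{\text{perimeter}}$$
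is at least $1/32$. In each $X_j$, choose a triangle with ratio at least $1/33$. Scale its perimeter to $1$ and use a corner as the base point. The limit triangle shows that $X_\omega$ is not a real tree. Theorem 5 gives a 2-obstruction.

*The case $k\ge3$.* No $X_j$ is an interval. By Theorem 4 and Lemma 1, $X_j$ is not a circle when $j$ is large. Take $\gamma$ from Lemma 7, and take $z\notin\gamma$ very close to the interior point given there. Use a point of $\gamma$ nearest to $z$ as the base point, and scale its distance from $z$ to $1$. If $z$ was close enough, $\gamma$ now extends at least $j$ in both directions.

Thus $X_\omega$ contains an isometric copy of $\mathbb R$ and a point at distance $1$ from it. If $X_\omega$ is a real tree, it has a branch point, and so it contains a scaled copy of the 3-obstruction of Theorem 3. Otherwise it contains a 2-obstruction by Theorem 5. Since $X_\omega$ is unbounded, Lemma 3 extends either one to a $k$-obstruction. ∎

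## 5 NP-Hardness and Approximation on Trees

In this section the input is a weighted tree with integer edge lengths written in binary.

**Theorem 6 (NP-hardness on trees).** *For every fixed $k\ge3$, deciding whether a weighted tree has a stable $k$-clustering is NP-complete.*

The proof is in Appendix B. It enlarges the example of Theorem 3 so that the only escape from the cycle of preferences is to split a set of pendant vertices exactly evenly. The reduction uses large numbers. The next result shows that this is necessary unless $\mathrm P=\mathrm{NP}$.

The *violation* of a clustering is the least $t\ge0$ for which it is $t$-stable.

**Theorem 7.** *For fixed $k\ge2$, a $k$-clustering of a weighted tree whose violation is within a factor $1+\varepsilon$ of the minimum can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Assume $\varepsilon\le1$. Using edges of length zero, make the tree rooted and binary, with $O(n)$ vertices and the $n$ data points at the leaves. Enumerate the cluster sizes $n_1,\dots,n_k$.

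For a vertex $w$, let $c_i(w)$ count the points of cluster $i$ in its subtree. Let $I_i(w)$ and $O_i(w)$ be the total distances from $w$ to the points of cluster $i$ inside and outside that subtree. If $w$ has children $w',w''$ at distances $\ell',\ell''$, then $c_i(w)=c_i(w')+c_i(w'')$ and
$$I_i(w)=I_i(w')+I_i(w'')+\ell'c_i(w')+\ell''c_i(w''),$$
$$O_i(w')=O_i(w)+I_i(w'')+\ell''c_i(w'')+\ell'\big(n_i-c_i(w')\big),$$
and symmetrically for $w''$. At the root, $c_i=n_i$ and $O_i=0$. At a leaf, $(c_i)_i$ is a unit vector, $I_i=0$, and the values $O_i$ determine that point's violation.

In each recurrence, round a nonzero value of $I_i$ or $O_i$ up to a power of $1+\varepsilon/(Kn)$, where $K$ is a large constant. All terms are nonnegative and the dependency depth is $O(n)$. Every value is therefore correct within a factor $1+\varepsilon/3$.

Each vertex has polynomially many possible labels $(c_i,I_i,O_i)_{i\le k}$. Each constraint involves only a vertex and its children. Dynamic programming thus finds a consistent labeling that minimizes the largest rounded violation at a leaf. Its true violation is within $(1+\varepsilon/3)^2\le1+\varepsilon$ of the minimum. ∎

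If all lengths are at most $W$, a violation greater than $1$ is at least $1+1/(n^3W)$. So for fixed $k$, exact existence is decidable in time polynomial in $n$ and $W$.

## 6 Discussion

Among geodesic spaces, a guarantee of stable 2-clusterings characterizes real trees. The same guarantee for any single $k\ge3$ characterizes intervals. In every other case, an existence theorem must restrict the data or accept a violation bounded away from one.

Our constants $n_k$ and $t_k$ come from compactness and are not explicit. We do not know whether $t_k$ can be chosen independently of $k$, or what the best universal approximation factor on trees is. It also remains open whether the problem on trees is strongly NP-hard when $k$ is part of the input.

# Appendix

## A Proof of Theorem 4 for $k\ge3$

Let $n=k+3$. Place $x_0,\dots,x_{n-1}$ in cyclic order, with indices modulo $n$. Let $e_i$ be the length of the arc from $x_{i-1}$ to $x_i$, and choose
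$$(e_1,e_2,e_3,e_4)=(75,30,40,54),\qquad 90.5>e_5>e_6>\dots>e_n>90.$$
Suppose there is a stable $k$-clustering. Note that $\sum_C(|C|-1)=3$.

**Case 1: there is no singleton.** Then $n=6$ and the clusters are three pairs. Let $\{x,y\}$ be a pair with the largest distance $\ell$.

Suppose that a data point $z$ lies strictly inside a shortest arc from $x$ to $y$, and let $w$ be its partner. We may assume that a shortest arc from $z$ to $w$ starts in the direction of $y$. Then $d(y,z)<\ell$ and $d(y,w)\le|d(z,w)-d(z,y)|<\ell$, so $y$ is unstable.

Hence $x$ and $y$ are consecutive, and all pairs have distance less than $90.5$. Only two pairings remain. In $\{x_0,x_1\},\{x_2,x_3\},\{x_4,x_5\}$, the point $x_1$ is unstable because $75>50$. In $\{x_5,x_0\},\{x_1,x_2\},\{x_3,x_4\}$, the point $x_0$ is unstable because $e_6>90$.

**Case 2: there is a singleton.** Let $U$ be the set of points that are not singletons, so $|U|\ge4$. Call $x_i$ an *end* if $x_i\in U$ and $x_{i+1}\notin U$. An end satisfies $\mathrm{own}(x_i)\le e_{i+1}$. This is impossible when $e_i>e_{i+1}$, so only $x_2,x_3,x_4$ can be ends. The inequality also restricts their clusters:

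| End $x_i$ | Bound on $\mathrm{own}(x_i)$ | Distances to points other than $x_{i+1}$ | Possible clusters |
|---|---|---|---|
| $x_2$ | $\le40$ | $30$; the rest $\ge94$ | $\{x_1,x_2\}$ |
| $x_3$ | $\le54$ | $40$; the rest $\ge70$ | $\{x_2,x_3\}$ |
| $x_4$ | $<90.5$ | $54,\ 94,\ 124$; the rest $>180$ | $\{x_3,x_4\}$, $\{x_2,x_3,x_4\}$, $\{x_1,x_3,x_4\}$ |

The three rows are mutually exclusive. Thus there is exactly one end, and $U$ is a single run of consecutive points.

Suppose $\{x_1,x_2\}$ is a cluster. Its average distance from $x_0$ is $90$, and every other point is farther than $90$ from $x_0$. So $x_0$ is a singleton and $U\subseteq\{x_1,\dots,x_4\}$. This gives $\sum_C(|C|-1)\le2$, a contradiction.

The end is therefore $x_3$ or $x_4$. Since $|U|\ge4$, both $x_1$ and $x_2$ belong to $U$. Consider the cluster of the end.

- If it is $\{x_2,x_3\}$ or $\{x_2,x_3,x_4\}$, its average distance from $x_1$ is $50$ or $224/3$. But $\mathrm{own}(x_1)\ge75$.
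- If it is $\{x_1,x_3,x_4\}$, its average distance from $x_2$ is $164/3$. But $\mathrm{own}(x_2)\ge105$.
- If it is $\{x_3,x_4\}$, its average distance from $x_2$ is $67$. Since $\{x_1,x_2\}$ is not a cluster, $\mathrm{own}(x_2)\ge(30+105)/2>67$.

Each case contradicts stability. ∎

## B Proof of Theorem 6

Membership in NP is clear, and by Lemma 3 it suffices to prove hardness for $k=3$. We reduce from the following problem. Given integers $s_1,\dots,s_m$ with sum zero and $m$ even, is there a set $I$ of $m/2$ indices with $\sum_{i\in I}s_i=0$?

This is Partition into parts of equal cardinality (Garey and Johnson, 1979, problem SP12), after scaling the numbers and subtracting their mean. We may assume that $m$ exceeds any fixed constant. All asymptotic notation refers to $m\to\infty$.

### B.1 The base tree

The base tree depends only on $m$ and has multiplicities, which we remove at the end. Take a path $p,u,u',o,v',v,q$. Attach a leaf $z$ to $o$, and attach leaves $y_1,\dots,y_m$ to $u$.

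Let $N=m^3$. The vertices $p,q,z$ have multiplicities $N^5,N^3,N$, respectively. Each $y_i$ has multiplicity $2$, and the remaining vertices have multiplicity $1$. We call all vertices except $p,q,z$ *light*. Set
$$\alpha=N^5+m+1,\qquad\beta=N+m+3,$$
$$h=\frac{2N+5}{1+(\beta-1)/\alpha},\qquad c=h-2m+\frac{2h-3m-1}{N}.$$
Thus $h=2N+5+o(1)$ and $c=h-2m+4+o(1)$. The edge lengths are:

| $pu$ | $uy_i$ | $uu'$ | $u'o$ | $oz$ | $ov'$ | $v'v$ | $vq$ |
|---|---|---|---|---|---|---|---|
| $h+m/N^5$ | $h-1$ | $1$ | $2m-1$ | $c$ | $h$ | $3$ | $h+c-6$ |

For a set $I$ of $m/2$ indices, define the clustering $\mathcal C_I$ by
$$A=\{p,u\}\cup\{y_i:i\notin I\},\qquad B=\{z,o,u',v'\}\cup\{y_i:i\in I\},\qquad Q=\{q,v\},$$
with all copies included. Then $|A|=\alpha$ and $|B|=\beta$. The choices of $pu$, $c$ and $h$ give
$$\mathrm{own}(u)=h=f_B(u),\qquad \mathrm{own}(u')=\frac{h\beta-N-3+m}{\beta-1}=1+h-\frac h\alpha=f_A(u').\tag{5}$$

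**Lemma 8.** *The stable 3-clusterings of the base tree are exactly the $\mathcal C_I$. In each of them, every stability inequality other than the two in (5) is strict.*

*Proof.* Consider a stable 3-clustering. The tree has diameter $O(N)$. Average distances to a cluster containing all copies of $p$ are within $O(1/N)$ of $d(\cdot,p)$. The analogous statement holds for a cluster containing all copies of $q$ and none of $p$.

*Twins stay together.* Otherwise, by Lemma 2, two clusters consist of the copies of one vertex, and the third contains everything else. If that vertex is $p$, then $u$ is unstable. If it is $q$, then $v$ is unstable.

In the remaining case, $p$ and $q$ share a cluster, so $\mathrm{own}(q)=d(p,q)-o(1)$. Every vertex other than $p$ is within $d(p,q)-1$ of $q$, so $q$ is unstable.

*The vertices $p,q,z$ are separated.* The last argument separates $p$ from $q$. If $z$ were with either of them, then $\mathrm{own}(z)\ge d(z,p)-o(1)$. The third cluster would consist of light vertices, all within $d(z,p)-1$ of $z$, and $z$ would be unstable. So the clusters are $A\ni p$, $B\ni z$ and $Q\ni q$.

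*The light vertices.* Average distances to $A$ and $Q$ are now within $O(m/N^2)$ of $d(\cdot,p)$ and $d(\cdot,q)$, even after one point is deleted. Let $\theta(x)=\min\{d(x,p),d(x,q)\}$. The minimum is attained at $q$ for $v$ and $v'$, and at $p$ for $z$ and the other light vertices. In all cases the two distances differ by at least $1$. A light point outside $B$ must therefore be with the nearer of $p$ and $q$.

Define
$$E(x)=\sum_{y\in B\setminus\{x\}}\big(d(x,y)-\theta(x)\big).$$
Since $|B|=O(N)$, stability of a light point requires $E(x)\le o(1)$ if $x\in B$, and $E(x)\ge-o(1)$ if $x\notin B$.

Every term of $E(o)$ is at most $-1$, so $o\in B$. Write $[x]$ for the indicator of $x\in B$. Let $\ell=[u]+[u']$, and let $j$ be the number of indices $i$ with $y_i\in B$. Comparing with (5) gives
$$E(u)=m-2j+(1-h)([u']-1)+2m([v']-1)+(2m+3)[v]+o(1),$$
$$E(u')=m-2j-h[u]+(2m-2)([v']-1)+(2m+1)[v]+o(1).$$

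Next consider $E(v')$ and $E(v)$. The copies of $z$ contribute $3N$ and $9N$, respectively. Each of $o,u,u'$ in $B$ contributes $-h+O(m)$. The other vertex of the pair $v,v'$ contributes $-2h+O(m)$ if it is in $B$. Each copy of a $y_i$ in $B$ contributes $O(m)$. Hence
$$E(v')=h\big(\tfrac12-\ell-2[v]\big)+O(m^2),\qquad E(v)=h\big(\tfrac72-\ell-2[v']\big)+O(m^2).$$
Since $h\sim2m^3$, these formulas force $v'\in B$ exactly when $\ell\ge1$, and $v\in B$ exactly when $\ell=2$. Three cases are now impossible:

- If $\ell=0$, then $E(u')\le-m+2+o(1)$, although $u'\notin B$.
- If $\ell=2$, then $E(u)\ge m+3-o(1)$, although $u\in B$.
- If $u\in B$ and $u'\notin B$, then $E(u')\le m-h+o(1)$.

Thus $u',v'\in B$ and $u,v\notin B$. Both $E(u)$ and $E(u')$ equal $m-2j+o(1)$, which forces $j=m/2$. The clustering is some $\mathcal C_I$.

*Each $\mathcal C_I$ is stable.* The copies of $p$ and $q$ have $\mathrm{own}=o(1)$. The estimates above give strict stability for $o$, $v$ and $v'$. Every term of $E(z)$ is at most $-1$, so $z$ is strictly stable. The vertices $u$ and $u'$ satisfy (5) and strictly prefer their own clusters to $Q$.

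A copy $x$ of $y_i$ in $B$ has $E(x)=E(u)+2-(2h-1)+o(1)=-2h+O(1)$, so it is strictly stable. A copy $x$ of $y_i$ in $A$ has
$$\mathrm{own}(x)=\frac{(\alpha-4)(h-1)+(\alpha-1)h}{\alpha-1}<2h-1=f_B(x)<f_Q(x).\qquad∎$$

### B.2 Encoding the instance

We make three successive perturbations. Each is small enough to preserve every strict comparison between averages, in every clustering of the preceding tree. If that tree has $n$ data points and its lengths have common denominator $R$, then unequal averages differ by at least $1/(n^2R)$. So all three perturbations can be chosen with polynomially many bits.

First, add $\delta s_i$ to the length of $uy_i$, where $\delta>0$. Only the clusterings $\mathcal C_I$ can be stable, and only the comparisons in (5) need checking. Put $S=\sum_{i\in I}s_i$. From either $u$ or $u'$, the total distance to $B$ changes by $2\delta S$, and the total distance to $A$ changes by $-2\delta S$. Therefore $u$ is stable exactly when $S\ge0$, and $u'$ is stable exactly when $S\le0$. A stable 3-clustering exists if and only if the Partition instance is solvable.

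Second, lengthen $uu'$ by $\delta'>0$. In $\mathcal C_I$, this raises $f_B(u)$ and leaves $\mathrm{own}(u)$ unchanged. It raises $f_A(u')$ by $\delta'$, and it raises $\mathrm{own}(u')$ by only $m\delta'/(\beta-1)$. Every stable clustering thus becomes strictly stable, and every unstable one remains unstable.

Third, keep one data point at each vertex, and turn every additional copy into a leaf attached by an edge of length $\delta''>0$. This preserves the set of stable clusterings.

After clearing denominators, we have a weighted tree of polynomial size in which every vertex is one data point. It has a stable 3-clustering if and only if the Partition instance is solvable. ∎
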